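# Density Evolution Is the Exact Limit of Multi-pass Streaming in the Sparse Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mossel and Xu computed the fraction of vertices that local belief propagation misclassifies in the degree-correlated stochastic block model. We ask how much better one can do without storing the graph. The edges of a two-cluster model with $n$ vertices and bounded average degree are put in random order and read $t$ times by an algorithm with unlimited computing power. For every fixed $t$ and all positive edge rates, we determine the minimum misclassified fraction under $o(n\log n)$ bits of memory. It is the Bayes error on an explicit finite random tree, and a serial form of belief propagation approaches it with $O(n)$ bits.

Consequently no bounded number of passes beats the limiting error of local belief propagation. When degrees are uninformative, none beats guessing, even far above the Kesten–Stigum threshold. The order of the memory bound is optimal, since $O(n\log n)$ bits hold the graph. At large degree, the optimal error is given by a delay equation that replaces the recursion of Mossel and Xu.

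## 1 Introduction

In the binary stochastic block model, each of $n$ vertices joins the first cluster with probability $\rho$ and the second with probability $\bar\rho=1-\rho$. Edges appear with probability $a/n$ inside the first cluster, $c/n$ inside the second, and $b/n$ between them. Mossel and Xu [19] studied the scaling $a=b+\mu\sqrt b$, $c=b+\nu\sqrt b$, $b\to\infty$. Put
$$\varphi=\tfrac12\log\frac{\rho}{\bar\rho},\quad \lambda=\frac{\rho(\mu+\nu)^2}{8},\quad \theta=\frac{\rho(\mu-\nu)^2}{8}+\frac{(1-2\rho)\nu^2}{4},\quad h(v)=\mathbb E\tanh(v+\sqrt vZ+\varphi),$$
where $Z$ is standard normal with tail function $Q$. They showed that $t$ iterations of belief propagation (BP) misclassify a fraction $\mathcal E(v_t)$, where
$$\mathcal E(v)=\rho\,Q\Big(\frac{v+\varphi}{\sqrt v}\Big)+\bar\rho\,Q\Big(\frac{v-\varphi}{\sqrt v}\Big),\qquad v_0=0,\quad v_{t+1}=\theta+\lambda h(v_t),\tag{1}$$
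and $\mathcal E(0)=\min\{\rho,\bar\rho\}$. The sequence $v_t$ increases to the smallest fixed point $\underline v$. The error $\mathcal E(\underline v)$ is Bayes optimal when $\rho=1/2$ and $\mu\ne\nu$.

This leaves two kinds of improvement. One may try to get more out of $t$ sweeps over the edges. One may also try to beat the limit $t\to\infty$ where it is not optimal, as for symmetric clusters [13, 18] or a small hidden cluster [15]. What is known depends on the class of algorithms.

- *Local algorithms.* BP is optimal in this class [15], and the class fails for symmetric clusters [9]. With side information, local BP is Bayes optimal for symmetric clusters at every degree [23].
- *First-order methods and polynomials.* In dense Gaussian analogues, message passing is optimal among first-order methods [2] and low-degree polynomials [16, 6].
- *Algorithms with bounded memory.* Here the form of the computation is unrestricted. Lower bounds for detecting a planted cut in a sparse graph are known for one pass [10, 11] and for several [5]. They are at most linear in $n$, so they do not constrain an algorithm that can keep a belief for each vertex.

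We treat the third class, for fixed $a,b,c$, in the whole range between linear memory and the $\Theta(n\log n)$ bits that describe the graph. In this range the optimal error does not depend on the memory, and we find it for each number of passes $t$. As $b\to\infty$ it tends to $\mathcal E(v(t))$, where
$$v(s)=\int_{(s-1)_+}^{s}\big[\theta+\lambda h(v(r))\big]\,dr.\tag{2}$$
Outside degenerate cases, $v_t<v(t)<\underline v$. So the guarantee (1) for $t$ sweeps can be improved to exactly $\mathcal E(v(t))$, and going further takes memory of the order of the whole graph. If the edges are instead processed in $t$ parallel rounds, ordinary BP cannot be improved at all.

The lower bound rests on an entropy inequality, Lemma 4.3. Roughly, a summary of $o(n\log n)$ bits can convey the marginals of labels that are correlated along a sparse graph, but almost none of the correlations. The other ingredients are borrowed. Cutting the stream into subcritical blocks follows [10]. We also use Marton's coupling [12], and the fact that public discussion does not increase conditional mutual information [14]. Serial schedules for BP and their density evolution are known in coding theory [20]. What is new here is their optimality.

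Finally, we compare with other work on streams. Yun, Lelarge and Proutiere [24] give memory-limited algorithms for diverging degree. Wu et al. [22] study streaming BP under vertex arrivals, with lower bounds for algorithms whose updates are local. Sun and Woodruff [21] prove one-pass bounds of order $n\log n$ for exact properties of worst-case graphs. Multi-pass bounds for other planted problems appear in [4, 7]. None of these determines the optimal error of unrestricted multi-pass algorithms.

## 2 Model and Main Results

Fix $\rho\in(0,1)$ and $a,b,c>0$, all known. The labels $\sigma_i\in\{+,-\}$ are independent, with probabilities $\rho_+=\rho$ and $\rho_-=\bar\rho$. Given $\sigma$, each pair $ij$ is an edge of $G$ independently with probability $B_{\sigma_i\sigma_j}/n$, where $B_{++}=a$, $B_{+-}=B_{-+}=b$ and $B_{--}=c$. The mean degrees are $d_+=\rho a+\bar\rho b$ and $d_-=\rho b+\bar\rho c$.

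Each edge $e$ has an independent *stamp* $U_e$, uniform on $(0,1)$, and is read at times $U_e,U_e+1,U_e+2,\dots$ Thus every pass lists the edges in the same random order. The algorithm sees the edges but not the stamps.

**Definition 2.1.** A *$t$-pass algorithm with $S$ bits of memory* has at most $2^S$ states. On reading an edge, it moves to a state that is an arbitrary function of the current state, the edge, the index of the pass and a read-only random string. Its estimate $\hat\sigma$ is a function of the final state and that string.

Let $d(\hat\sigma,\sigma)$ be the fraction of coordinates that differ. As in [19], put
$$p_G(\hat\sigma)=\mathbb E\,d(\hat\sigma,\sigma),\qquad \mathcal O(\hat\sigma,\sigma)=\min\{d(\hat\sigma,\sigma),\,d(-\hat\sigma,\sigma)\}.$$
Our upper bounds are for $p_G$. Our lower bounds hold for the smaller quantity $\mathbb E\,\mathcal O$.

### 2.1 Streaming Belief Propagation

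Let
$$F(x)=\tfrac12\log\frac{e^{2x}\rho a+\bar\rho b}{e^{2x}\rho b+\bar\rho c},\qquad \kappa=\frac{d_--d_+}{2},\qquad \bar m=\frac n2(\rho d_++\bar\rho d_-).$$
The algorithm files each message under the position of its edge in the stream, so it never stores the endpoints.

**Algorithm 1** (precision $\delta$, threshold $\vartheta$).

1. Keep messages $y_{i\to j},y_{j\to i}$ for each edge, and the sum $A_i=\sum_jy_{j\to i}$ for each vertex. All start at $0$. If a pass has more than $2\bar m$ edges, stop and output anything.
2. On reading $ij$ as the $k$-th edge of a pass, set $u=\min\{k/\bar m,1\}$ in the first pass and $u=1$ afterwards. Simultaneously replace $y_{i\to j}$ by $F(\kappa u+A_i-y_{j\to i})$ and $y_{j\to i}$ by $F(\kappa u+A_j-y_{i\to j})$, rounded to $\delta\mathbb Z$. Update $A_i$ and $A_j$.
3. After $t$ passes, output $\hat\sigma_i=+$ if $\kappa+A_i\ge\vartheta$, and $\hat\sigma_i=-$ otherwise.

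### 2.2 Main Results

Let $\mathcal T^s$ be the following random tree. Its root has label $y$ with probability $\rho_y$, and has *deadline* $s$. A vertex with label $x$ and deadline $r$ has children of each label $y$, whose deadlines form an independent Poisson process of rate $\rho_yB_{xy}$ on $((r-1)_+,r)$.

Let $q_t^{\rm str}$ be the minimum error probability for guessing the root label of $\mathcal T^t$ from its shape and deadlines. Let $q_t^{\rm BP}$ be the limiting error of $t$ iterations of ordinary BP, and put $q^{\rm BP}_\infty=\lim_tq_t^{\rm BP}$.

**Theorem 2.2.** *Fix an integer $t\ge1$ and $\varepsilon>0$.*

*(i) There is $\gamma>0$ such that every sequence of $t$-pass algorithms with at most $\gamma n\log n$ bits of memory satisfies*
$$\liminf_{n\to\infty}\mathbb E\,\mathcal O(\hat\sigma,\sigma)\ge q_t^{\rm str}-\varepsilon.$$

*(ii) For suitable $\delta$ and $\vartheta$, Algorithm 1 uses $O(n)$ bits and has $\limsup_np_G(\hat\sigma)\le q_t^{\rm str}+\varepsilon$.*

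*(iii) We have $q_t^{\rm BP}\ge q_t^{\rm str}\ge q_\infty^{\rm BP}$. If $d_+=d_-$, all three equal $\min\{\rho,\bar\rho\}$.*

No uniqueness or stability of a fixed point is assumed. For $\rho=1/2$ and $a=c$, the theorem rules out correlated recovery with boundedly many passes and $o(n\log n)$ bits, however large $(a-b)^2/(a+b)$ is.

**Theorem 2.3.** *Let $a=b+\mu\sqrt b$ and $c=b+\nu\sqrt b$ with $\mu,\nu$ fixed. Equation (2) has a unique continuous nonnegative solution, and*
$$\lim_{b\to\infty}q_t^{\rm str}=\mathcal E(v(t)).$$
*Moreover $v_t\le v(t)\le\underline v$ for $t\ge1$. Both inequalities are strict if $\rho\mu\ne\bar\rho\nu$ and $\mu+\nu\ne0$.*

For example, if $\rho=1/2$ and $\mu\neq\nu$, the optimal one-pass error tends to $Q(\sqrt w)$, where $\int_0^w dv/(\theta+\lambda h(v))=1$.

The function $\mathcal E$ is strictly decreasing. So in the strict case there is $t'>t$ with $q_{t'}^{\rm str}<q_t^{\rm str}$ for all large $b$. One pass with $O(n\log n)$ bits can store the stream and simulate $t'$ passes. Hence the order $n\log n$ in Theorem 2.2 cannot be increased.

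Our last result concerns *parallel protocols*. Each edge is given to one of $K$ machines, independently and uniformly. In each round all machines broadcast simultaneously, using their own edges, the earlier rounds and a shared random string. The estimate is computed from the broadcasts and that string.

**Theorem 2.4.** *Fix $t\ge1$ and $\varepsilon>0$. For every sufficiently large $K$ there is $\gamma>0$ such that $t$-round protocols with broadcasts of at most $\gamma n\log n$ bits satisfy $\liminf_n\mathbb E\,\mathcal O(\hat\sigma,\sigma)\ge q_t^{\rm BP}-\varepsilon$. Broadcasts of $O(n)$ bits suffice for $\limsup_np_G(\hat\sigma)\le q_t^{\rm BP}+\varepsilon$.*

### 2.3 Proof Ideas

We cut each pass into blocks whose connected components are small. Alongside the algorithm we run a coloring process, in which a vertex records its component in the current block together with the earlier colors on that component. The final color of a vertex reveals essentially the tree $\mathcal T^t$.

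We show by induction that, given the colors, the memory holds little information about $\sigma$.

- By symmetry, given the colors and the next block, the labels of different components are nearly independent. The memory holds little information, so it does not change this much.
- The next state might still encode correlations inside components. To exclude this, we resample the labels $\log n$ times. The resulting array is exchangeable, which forces its entropy to be nearly that of independent vertices. A short state can therefore say little about a typical copy.

### 2.4 Open Problems

The number of passes is fixed in our results, and our $\gamma$ decays very quickly with $t$. We do not know whether beating $q_\infty^{\rm BP}$ always requires $tS=\Omega(n\log n)$. Theorem 2.3 takes $b\to\infty$ after $n\to\infty$, so it does not cover every sequence $b=n^{o(1)}$ allowed in [19]. The proof also does not cover streams that are reshuffled between passes.

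### 2.5 Notation and Organization

Logarithms are natural. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. The binary entropy function $H_2$ satisfies $H_2(x)\le2\sqrt x$. We use two standard facts.

**Types** [3, §11.1]. Let $P$ be the empirical law of a sequence of length $k$ over an alphabet of size $r$. At least $e^{kH(P)}(k+1)^{-r}$ sequences have this empirical law. Equivalently, $k$ independent draws from $P$ have empirical law $P$ with probability at least $(k+1)^{-r}$.

**Marton's coupling** [12], [1, Ch. 8]. Let $\pi$ be a product law and $P$ any law on the same finite product space. There is a coupling of $X\sim P$ and $X'\sim\pi$ with $\sum_k\mathbb P\{X_k\ne X_k'\}^2\le\frac12D(P\|\pi)$.

Section 3 treats the tree problems. Section 4 proves Theorems 2.2 and 2.4, and Section 5 proves Theorem 2.3. Deferred proofs are in Appendix A.

## 3 Inference on the Galton–Watson Tree with Stamps

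Let $T$ be the tree whose root has label $y$ with probability $\rho_y$, and in which a vertex of label $x$ has ${\rm Pois}(\rho_yB_{xy})$ children of label $y$. Then $q_t^{\rm BP}$ is the Bayes error given the unlabeled depth-$t$ subtree $T^t$ [19, §3].

Give the edges of $T$ independent uniform stamps. Retain the root, with deadline $s$. Retain a child of a retained vertex $i$ if their edge is read before the deadline $s_i$, and let its deadline be the time of the last such reading. The retained tree has the law of $\mathcal T^s$, and we identify the two.

Let $\Gamma^s$ be half the log-likelihood ratio of the root label given the shape and deadlines of $\mathcal T^s$.

**Lemma 3.1.** *The tree $\mathcal T^s$ is almost surely finite, and*
$$\Gamma^s=\kappa\min\{s,1\}+\sum_jF(\Gamma_j^{s_j}),\tag{3}$$
*where $j$ ranges over the retained children of the root and $\Gamma_j^{s_j}$ is computed from the subtree at $j$.*

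### 3.1 Connection with the Graph Problem

We use local convergence in its standard form [17, 8]. For fixed $R$, the labeled radius-$R$ neighborhoods of two given vertices converge in total variation to independent copies of $T^R$. Independent stamps can be added to this coupling. By Chebyshev's inequality, the empirical frequency of any event determined by such a neighborhood converges in probability.

**Lemma 3.2.** *Theorem 2.2(ii) and the upper bound in Theorem 2.4 hold.*

For the lower bounds, fix an integer $K\ge2\max\{a,b,c\}$. For $1\le j\le K$, the *block* $G_j$ consists of the edges with stamps in $((j-1)/K,j/K]$. Let $G_0$ be the empty graph. By comparison with a branching process of mean $1/2$, the component of a given vertex in a block has expected size at most $2$.

Call a component *small* if it has at most $L$ vertices. Given vertex colors $C=(C_i)$, define their *refinement* $C[j]$ as follows. If the component of $i$ in $G_j$ is small, then $C[j]_i$ is its isomorphism class as a graph rooted at $i$ and marked by $C$. Otherwise $C[j]_i=(C_i,*)$. In both cases $C[j]_i$ determines $C_i$.

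Starting from constant colors $C^0=\bar C^0$, define
$$C^k=C^{k-1}[j_k]\quad(k\le Kt),\qquad \bar C^k=\big(\bar C^{k-1}[1],\dots,\bar C^{k-1}[K]\big)\quad(k\le t),$$
where $j_k\in\{1,\dots,K\}$ is congruent to $k$ modulo $K$. From now on a *coloring* is one of these or a refinement of one of these. Colorings commute with permutations of the vertices.

For fixed $L$ there are finitely many possible colors. We let $L\to\infty$ so slowly that $L\le\log n$ and, for every coloring, two counts are at most $\log n$: the number of possible colors, and the number of isomorphism classes of small components marked by colors and labels.

Let $m_i(C)$ be the fraction of label $+$ among the vertices with the color of $i$. Put
$$e(C)=\frac1n\sum_i\min\{m_i(C),1-m_i(C)\}.$$

**Lemma 3.3.** *For every $\varepsilon>0$ and all sufficiently large $K$,*
$$\liminf_n\mathbb E\,e(C^{Kt})\ge q_t^{\rm str}-\varepsilon,\qquad\liminf_n\mathbb E\,e(\bar C^t)\ge q_t^{\rm BP}-\varepsilon.$$

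## 4 The Information in a Short Transcript

A *transcript* is a sequence of boundedly many messages. Each message is a function of the earlier ones and of one block, whose index is fixed in advance. Every coloring carries the same information as a transcript, namely the list of refinements that produced it. A concatenation of transcripts is a transcript.

**Lemma 4.1.** *Let $\Pi$ be a transcript, $W$ a function of $(\Pi,G_j)$, and $W'$ a function of $\Pi$ and the other blocks. Then $I(\sigma;W\mid\Pi,W')\le I(\sigma;W\mid\Pi)+O(1)$.*

Fix a coloring $C$ and $j\in\{0,\dots,K\}$. Given $\sigma$ and the blocks, define a *resampled labeling* $\sigma'$ by the following independent choices.

- For each small component $A$ of $G_j$, choose uniformly a $C$-preserving isomorphism $\phi$ from $A$ onto a component of $G_j$. Set $\sigma'_i=\sigma_{\phi(i)}$ for $i\in A$.
- Each remaining vertex copies the label of a uniform vertex of the same $C[j]$-color.

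In the first case too, $\phi(i)$ is uniform on the $C[j]$-color class of $i$. So $\sigma'_i=+$ with probability $m_i:=m_i(C[j])$.

The *census* $N$ records the number of small components in each isomorphism class marked by $(C,\sigma)$. It also records the number of vertices with each value of $(C[j]_i,\sigma_i)$. Thus $H(N)=O(\log^2n)$. The conditional law $\pi$ of $\sigma'$ depends only on $(C,G_j,N)$.

**Lemma 4.2.** *Let $\Pi$ be a transcript. Conditionally on $(C,G_j,N,\Pi)$, the labeling $\sigma$ can be coupled with $\sigma'\sim\pi$ so that*
$$\mathbb E\,d(\sigma,\sigma')\le\sqrt{I(\sigma;\Pi\mid C)/n}+o(1).$$

The next lemma is the source of the factor $\log n$. Naming an edge costs about $\log n$ bits and reveals a bounded amount about the labels. The lemma says that no encoding does better by more than a constant factor.

**Lemma 4.3.** *For every function $Y$ of $(\sigma,G_1,\dots,G_K)$,*
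$$H(\sigma'\mid Y)\ge\mathbb E\sum_iH_2(m_i)-\frac{H(Y)}{\log n}-o(n).$$

*Proof.* Let $\ell=\lceil\log n\rceil$, so that $2^\ell\le2n^{0.7}$. Given $\sigma$ and the blocks, draw $\ell$ independent resampled labelings. Let $X_i\in\{+,-\}^\ell$ list the labels of vertex $i$, and let $X=(X_1,\dots,X_n)$. Subadditivity gives
$$\ell H(\sigma'\mid Y)\ge H(X\mid Y)\ge H(X)-H(Y).\tag{4}$$

The model is invariant under permutations of the vertices, and resampling commutes with them. Hence $X$ is exchangeable. Given its empirical law $\hat P$, it is therefore uniform on the sequences with that empirical law. It follows that
$$H(X)\ge n\,\mathbb EH(\hat P)-2^\ell\log(n+1).\tag{5}$$

Now condition on $\sigma$ and the blocks. The mean of $\hat P$ is $\bar P=\frac1n\sum_i{\rm Bern}(m_i)^{\otimes\ell}$. By concavity, $H(\bar P)\ge\frac\ell n\sum_iH_2(m_i)$.

For each word $w$, the count $n\hat P(w)$ is a sum of independent variables with values in $[0,L]$. So ${\rm var}\,\hat P(w)\le L\bar P(w)/n$. Bounding relative entropy by the $\chi^2$-divergence, still conditionally,
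$$H(\bar P)-\mathbb EH(\hat P)=\mathbb ED(\hat P\|\bar P)\le\sum_{w:\bar P(w)>0}\frac{{\rm var}\,\hat P(w)}{\bar P(w)}\le\frac{2^\ell L}{n}.$$
Averaging and using (5) gives $H(X)\ge\ell\,\mathbb E\sum_iH_2(m_i)-o(n)$. Substitute this in (4). ∎

We can now advance the induction by one message.

**Lemma 4.4.** *Let $\Pi$ be a transcript and $M$ a function of $(\Pi,G_j)$, with $H(\Pi,M)\le\beta n\log n$. Then*
$$\frac{I(\sigma;\Pi,M\mid C[j])}{n}\le2\Big(\frac{I(\sigma;\Pi\mid C)}{n}\Big)^{1/4}+\beta+o(1).$$

*Proof.* Given $(C[j],N)$, the number of $+$ labels in each color class is known. So
$$H(\sigma\mid C[j])\le H(N)+\mathbb E\sum_iH_2(m_i).\tag{6}$$

Put $Y=(C[j],\Pi,M)$. Then $H(Y)\le n\log\log n+\beta n\log n$. Take the coupling of Lemma 4.2. Since $Y$ is a function of $(C,G_j,N,\Pi)$, the pair $(Y,\sigma')$ has the same law as in Lemma 4.3.

The set on which $\sigma$ and $\sigma'$ differ has entropy at most $nH_2(\mathbb E\,d(\sigma,\sigma'))$. Therefore
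$$H(\sigma\mid Y)\ge H(\sigma'\mid Y)-2n\sqrt{\mathbb E\,d(\sigma,\sigma')}\ge\mathbb E\sum_iH_2(m_i)-\beta n-2n\Big(\frac{I(\sigma;\Pi\mid C)}n\Big)^{1/4}-o(n).$$
Subtract this from (6). ∎

**Lemma 4.5.** *If $\hat\sigma$ is a function of a transcript $\Pi$, then for every coloring $C$,*
$$\mathbb E\,\mathcal O(\hat\sigma,\sigma)\ge\mathbb E\,e(C)-\sqrt{I(\sigma;\Pi\mid C)/n}-o(1).$$

*Proof.* Apply Lemma 4.2 with $j=0$. Given $(C,N,\Pi)$, the coordinates of $\sigma'$ are independent with parameters $m_i(C)$, and $\hat\sigma$ is fixed. So $d(\hat\sigma,\sigma')$ has conditional mean in $[e(C),1-e(C)]$ and variance at most $1/n$. Hence $\mathbb E\,\mathcal O(\hat\sigma,\sigma')\ge\mathbb E\,e(C)-n^{-1/2}$. Finally, $\mathcal O(\hat\sigma,\sigma)\ge\mathcal O(\hat\sigma,\sigma')-d(\sigma,\sigma')$. ∎

*Proof of Theorem 2.2.* For (i), choose $K$ so that Lemma 3.3 holds with $\varepsilon/2$. Assign stamps to all pairs, whether or not they are edges. The fractional parts of the numbers $KU_e$ determine the order inside each block. They are independent of $(\sigma,G_1,\dots,G_K)$, and so is the algorithm's random string. Fix both at values that do not increase the expected loss.

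The state $M_k$ at time $k/K$ is now a function of $M_{k-1}$ and $G_{j_k}$. So $\Pi_k=(M_1,\dots,M_k)$ is a transcript. Its entropy is at most $\beta n\log n$ with $\beta=Kt\gamma$. Put $\iota_k=\limsup_nI(\sigma;\Pi_k\mid C^k)/n$. Lemma 4.4 gives
$$\iota_0=0,\qquad\iota_k\le2\iota_{k-1}^{1/4}+\beta\quad(1\le k\le Kt).$$
For $\gamma$ small enough in terms of $K$, $t$ and $\varepsilon$, this forces $\iota_{Kt}\le\varepsilon^2/4$. Lemmas 4.5 and 3.3 now give (i). Part (ii) is Lemma 3.2.

For (iii), a vertex of $\mathcal T^t$ at depth $k<t$ has deadline at least $t-k\ge1$, so all its children are retained. Thus $\mathcal T^t$ determines $T^t$, and $q_t^{\rm str}\le q_t^{\rm BP}$.

Conversely, $\mathcal T^t$ is a function of the unlabeled tree $T$ and of independent stamps. By martingale convergence, the Bayes error given $T$ is $q_\infty^{\rm BP}$. Hence $q_t^{\rm str}\ge q_\infty^{\rm BP}$. If $d_+=d_-$, the shape of $T$ is independent of the root label, which gives the last claim. ∎

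### 4.1 Parallel Rounds

*Proof of Theorem 2.4.* The upper bound is Lemma 3.2. For the lower bound, take $K$ large enough that Lemma 3.3 holds with $\varepsilon/2$. Let machine $j$ hold $G_j$, and fix the random string as above. Let $\Pi_k$ be the transcript of the first $k$ rounds, and write $\Pi_k=(\Pi_{k-1},M_1,\dots,M_K)$.

Expand $I(\sigma;\Pi_k\mid\bar C^k)$ by the chain rule, and consider the term of a message sent by machine $j$. By Lemma 4.1, at a cost of $O(1)$, we may drop from its conditioning the refinements $\bar C^{k-1}[j']$ and any messages $M_{j'}$ with $j'\ne j$. The result is a term in the chain rule for $I(\sigma;\Pi_{k-1},M_j\mid\bar C^{k-1}[j])$. Hence
$$I(\sigma;\Pi_k\mid\bar C^k)\le\sum_{j=1}^KI\big(\sigma;\Pi_{k-1},M_j\mid\bar C^{k-1}[j]\big)+O(1).$$

Put $\iota_k=\limsup_nI(\sigma;\Pi_k\mid\bar C^k)/n$. Lemma 4.4 gives $\iota_0=0$ and $\iota_k\le K(2\iota_{k-1}^{1/4}+Kt\gamma)$. Take $\gamma$ so small that $\iota_t\le\varepsilon^2/4$, and apply Lemmas 4.5 and 3.3. ∎

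## 5 Gaussian Density Evolution with Delay

Take $a,c$ as in Theorem 2.3, and write $\Phi=\theta+\lambda h$. By [19, Lemma 4.3], $h$ is continuous on $[0,\infty)$. For $v>0$ it has derivative $\mathbb E[(1-X)(1-X^2)]\in(0,2]$, where $X=\tanh(v+\sqrt vZ+\varphi)$. Thus $\Phi$ is Lipschitz and nondecreasing. Also $\Phi(0)=(\rho\mu-\bar\rho\nu)^2/4\ge0$.

The depth of $\mathcal T^t$ grows with $b$, so we cannot induct on levels. Instead we compare (2) with
$$w_b(s)=\int_{(s-1)_+}^s\big[\theta+\lambda\,\mathbb E_+\tanh(\Gamma^r+\varphi)\big]\,dr,$$
where $\mathbb E_\pm$ denotes expectation given the root label.

**Lemma 5.1.** *We have $0\le w_b\le\theta+\lambda$. For each real $u$, uniformly in $s$,*
$$\mathbb E_\pm e^{iu\Gamma^s}=\exp\Big\{\big(\pm iu-\tfrac{u^2}{2}\big)w_b(s)+O(b^{-1/2})\Big\}.$$

*Proof of Theorem 2.3.* Picard iteration from the zero function converges on compact intervals to a solution of (2), which is unique by Gronwall's inequality. Every iterate is nondecreasing and takes values in $[0,\underline v]$. The same is then true of $v$.

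Suppose $b\to\infty$ and $w_b(s_b)\to w$ along some sequence. By Lemma 5.1, the conditional law of $\Gamma^{s_b}$ tends to $\mathcal N(\pm w,w)$. By compactness,
$$\mathbb E_+\tanh(\Gamma^s+\varphi)=h(w_b(s))+o(1)$$
uniformly in $s$. Hence
$$|w_b(s)-v(s)|\le2\lambda\int_0^s|w_b(r)-v(r)|\,dr+o(1),$$
and Gronwall's inequality gives $w_b(t)\to v(t)$.

Now $q_t^{\rm str}=\frac12\mathbb E[1-|\tanh(\Gamma^t+\varphi)|]$ is the expectation of a bounded continuous function. It therefore converges to the Bayes error between $\mathcal N(\pm v(t),v(t))$, which is $\mathcal E(v(t))$.

Monotonicity gives $v(t)\ge\Phi(v(t-1))$, so $v(t)\ge v_t$. In the strict case, $\Phi(0)>0$ and $\Phi$ is strictly increasing. Then $v(1)>\Phi(0)=v_1$, and induction gives $v(t)>v_t$. If $v(t)=\underline v$, then (2) forces $v=\underline v$ on $[t-1,t]$. Repeating this yields $v(0)=\underline v>0$, a contradiction. ∎

## A Additional Proofs

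### A.1 Proof of Lemma 3.1

Deadlines decrease along paths from the root. So the expected number of vertices at depth $k$ is at most $(s\max\{a,b,c\})^k/k!$, and the tree is finite.

Let $P^r$ be the law of the unlabeled tree $\mathcal T^r$ with its deadlines. The posterior mean of its root label is $X=\tanh(\Gamma^r+\varphi)$. Given that the root of $\mathcal T^s$ has label $\pm$, the deadlines and unlabeled subtrees of its children form a Poisson process. Its intensity is $k_\pm\,dP^r\,dr$ for $(s-1)_+<r<s$, where
$$k_+=a\frac{1+X}2+b\frac{1-X}2,\qquad k_-=b\frac{1+X}2+c\frac{1-X}2.\tag{7}$$
The total masses are $d_\pm\min\{s,1\}$. So the likelihood ratio of the two processes is $e^{2\kappa\min\{s,1\}}$ times the product of $k_+/k_-$ over the children. Since $\frac12\log(k_+/k_-)=F(\Gamma^r)$, this is (3). ∎

### A.2 Proof of Lemma 3.2

The function $F$ is bounded and $1$-Lipschitz. The messages and sums in Algorithm 1, divided by $\delta$, form an integer vector of dimension $O(n)$ and $\ell^1$-norm $O(n)$. There are $2^{O(n)}$ such vectors, and the counters take $O(\log n)$ further bits.

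Choose $\vartheta$ within $\varepsilon/2$ of $-\varphi$ and not an atom of $\Gamma^t$. Thresholding $\Gamma^t$ at $\vartheta$ differs from the Bayes rule only when $|\tanh(\Gamma^t+\varphi)|\le\varepsilon/2$. So its error is at most $q_t^{\rm str}+\varepsilon/2$.

Couple the radius-$(R+1)$ neighborhood of a vertex with $T^{R+1}$, and suppose $\mathcal T^t$ has depth at most $R$. The message that a retained vertex sends to its parent at its deadline is computed from the messages that its retained children sent at theirs. Without rounding, and with $u=\min\{s,1\}$ at time $s$, this is exactly (3).

By the law of large numbers and the Glivenko–Cantelli theorem, the algorithm's $u$ differs from $\min\{s,1\}$ by $o(1)$ uniformly, in probability. So $\kappa+A_i$ is within $|\mathcal T^t|(\delta+o(1))$ of $\Gamma^t$. Taking $R$ large and $\delta$ small proves Theorem 2.2(ii).

In the parallel model, each machine keeps the rounded messages on its own edges. In each round it updates them all, with $u=0$ in the first round and $u=1$ afterwards. It then broadcasts its contribution to each $A_i$, which takes $O(n)$ bits unless it holds more than $2\bar m$ edges. In that event, of probability $o(1)$, it sends nothing. Without rounding this is the BP algorithm of [19], and the same argument applies with $T^t$ in place of $\mathcal T^t$. ∎

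### A.3 Proof of Lemma 3.3

Run the coloring process on $T$ with $L=\infty$. The components of each block are finite, so the root color is almost surely determined by a finite neighborhood. By local convergence, the empirical frequency $\hat P(z,\pm)$ of each color $z$ and label converges in probability to its probability on the tree.

We have $e(C)=\sum_z\min\{\hat P(z,+),\hat P(z,-)\}$. By Fatou's lemma, $\liminf_n\mathbb E\,e(C)$ is at least the Bayes error given the root color in $T$. It remains to bound this Bayes error.

For $C^{Kt}$, consider the event that all edges of $T$ touching $\mathcal T^t$ lie in distinct blocks. There are finitely many such edges and their stamps are distinct, so the probability of this event tends to $1$ as $K\to\infty$.

Put $k_i=Kt$ for the root and $k_i=\lceil Ks_i\rceil-1$ for every other retained vertex. We claim that, on this event and for $k\le k_i$, the color $C_i^k$ is the same whether computed in $T$ or in $\mathcal T^t$.

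We induct on $k$. If no edge at $i$ lies in block $j_k$, the claim follows from step $k-1$. Otherwise there is exactly one such edge $ii'$. It is read during step $k$, at a time $r<s_i$.

- If $i'$ is a child of $i$, then it is retained and $s_{i'}\ge r$.
- If $i'$ is the parent of $i$, then $s_{i'}>s_i>r$.

In both cases $k_{i'}\ge k-1$, and the component of $i$ in the block is the single edge $ii'$. So $C_i^k$ is the same function of $(C_i^{k-1},C_{i'}^{k-1})$ in both trees, which proves the claim.

The deadlines determine the stamps of $\mathcal T^t$. Hence the root color agrees with a function of $\mathcal T^t$ with probability tending to $1$. Its Bayes error is therefore at least $q_t^{\rm str}-\varepsilon$ for large $K$.

For $\bar C^t$, use the event that all edges touching $T^t$ lie in distinct blocks. On this event, induction shows that $\bar C_i^k$ is the same in $T$ and in $T^t$ whenever $i$ has depth at most $t-k$. The stamps are independent of the labels given $T^t$, so the Bayes error is at least $q_t^{\rm BP}-\varepsilon$. ∎

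### A.4 Proof of Lemma 4.1

Write $G_{-j}$ for the other blocks. Given $\sigma$, different pairs of vertices are independent. One pair lies in $G_j$ with some probability $\alpha=O(1/n)$, lies in another block with some probability $\alpha'=O(1/n)$, and cannot do both. By the $\chi^2$ bound, it contributes at most $\alpha\alpha'/((1-\alpha)(1-\alpha'))$ to the mutual information. Hence $I(G_j;G_{-j}\mid\sigma)=O(1)$.

Conditioning on a function of one side and of the current conditioning cannot increase mutual information. Applying this to each message gives $I(G_j;G_{-j}\mid\sigma,\Pi)=O(1)$. Finally,
$$I(\sigma;W\mid\Pi,W')\le I(\sigma,W';W\mid\Pi)=I(\sigma;W\mid\Pi)+I(W';W\mid\sigma,\Pi),$$
and the last term is $O(1)$ by data processing. ∎

### A.5 Proof of Lemma 4.2

Let $P$ be the law of $\sigma$ given $(C,G_j,N)$, and let $P'$ be its law given also $\Pi$. Let $n_*$ be the number of vertices outside small components. Markov's inequality gives $\mathbb En_*\le2n/L=o(n)$.

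Both $P$ and $\pi$ are invariant under the automorphisms of the marked graph $(G_j,C)$. For $P$, this holds because the model and the census are invariant under permutations of the vertices. So if $\Omega$ is the orbit of $\sigma$,
$$\frac{P(\sigma)}{\pi(\sigma)}=\frac{P(\Omega)}{\pi(\Omega)}\le\frac1{\pi(\Omega)}.$$

A resampled labeling lies in $\Omega$ if two independent events occur.

- It has the same number of small components as $\sigma$ in every labeled class. Apply the bound on types within each $C$-marked isomorphism class. This event then has probability at least $(n+1)^{-\log n}$.
- It agrees with $\sigma$ on the remaining $n_*$ vertices. This has probability $\prod_i e^{-H_2(m_i)}\ge2^{-n_*}$, the product being over those vertices.

Hence $\mathbb ED(P\|\pi)=o(n)$. Since $N$ is a function of $(\sigma,C,G_j)$,
$$\mathbb ED(P'\|\pi)=\mathbb ED(P\|\pi)+I(\sigma;\Pi\mid C,G_j,N)\le I(\sigma;\Pi\mid C,G_j)+o(n).$$

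Expand the last mutual information over the messages of $\Pi$. Messages computed from $G_j$ contribute nothing. For each other message, Lemma 4.1 lets us drop $G_j$ from the conditioning at a cost of $O(1)$. Thus
$$\mathbb ED(P'\|\pi)\le I(\sigma;\Pi\mid C)+o(n).$$

The law $\pi$ is a product over parts $A$, namely the small components and the remaining single vertices. These satisfy $\mathbb E\sum_A|A|^2\le2n$. Marton's coupling and the Cauchy–Schwarz inequality give
$$n\,\mathbb E\,d(\sigma,\sigma')\le\Big(\mathbb E\sum_A|A|^2\Big)^{1/2}\Big(\tfrac12\mathbb ED(P'\|\pi)\Big)^{1/2}\le\sqrt{nI(\sigma;\Pi\mid C)}+o(n).\qquad∎$$

### A.6 Proof of Lemma 5.1

By (3) and the Poisson description in A.1,
$$\mathbb E_\pm e^{iu\Gamma^s}=\exp\int_{(s-1)_+}^s\mathbb E\Big[k_\pm\big(e^{iuF}-1\big)-\frac{iu}2(k_+-k_-)\Big]dr,$$
where $F=\frac12\log(k_+/k_-)$ and the inner expectation is under $P^r$.

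By (7), $k_\pm=b+O(\sqrt b)$ and $k_+-k_-=2\sqrt b\,g$, where
$$g=\frac{\mu-\nu+(\mu+\nu)X}{4}.$$
Taylor expansion gives, uniformly in $X\in[-1,1]$,
$$k_\pm F-\tfrac12(k_+-k_-)=\pm g^2+O(b^{-1/2}),\qquad k_\pm F^2=g^2+O(b^{-1/2}),\qquad k_\pm|F|^3=O(b^{-1/2}).$$
So the integrand is $(\pm iu-u^2/2)\,\mathbb Eg^2+O(b^{-1/2})$.

Since $X$ is a posterior mean, $\mathbb EX=2\rho-1$ and $\mathbb EX^2=2\rho\,\mathbb E_+X-(2\rho-1)$. Substituting gives $\mathbb Eg^2=\theta+\lambda\,\mathbb E_+X$. This is the integrand of $w_b$, and it lies in $[0,\theta+\lambda]$. ∎
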